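# A short proof of sharp lower Lipschitz bounds for ReLU layers and saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

Freeman and Haider estimated the lower Lipschitz bounds of ReLU layers and of clipped measurements in terms of the frame bounds of the active measurement vectors. We prove their theorem, for both activations at once, by integrating the frame inequality along a line segment. The proof takes a few lines and improves their constant $1/2$ to $1/\sqrt2$, which is sharp for ReLU layers. A small variation determines the optimal dependence on the saturation level up to an absolute factor.

## 1. Introduction

A sensor with a limited range and a layer of a neural network process their input in the same way: they take linear measurements and cut off the values that leave a prescribed interval. If the measurements are redundant enough, the input is still determined by what remains. For reconstruction from noisy data, one also needs to know how much such a map can shrink distances.

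Let $(\phi_i)_{i\in I}$ be a frame for $\mathbb R^n$ with $|I|=m$. We study measurement operators

$$
\Phi:X\to\mathbb R^m,\qquad \Phi_i(x)=\rho_i(\langle x,\phi_i\rangle),
$$

where the continuous activation $\rho_i$ has slope $1$ on a closed interval $D_i$ and slope $0$ elsewhere. There are two settings.

**A. ReLU layers.** Here $X=\mathbb R^n$, a bias $\alpha\in\mathbb R^m$ is given, and
$$\rho_i(s)=\max\{0,s-\alpha_i\},\qquad D_i=[\alpha_i,\infty).$$

**B. $\lambda$-Saturation.** Here $X$ is the closed unit ball of $\mathbb R^n$, a level $\lambda>0$ is given, and
$$\rho_i(s)=\max\{-\lambda,\min\{s,\lambda\}\},\qquad D_i=[-\lambda,\lambda].$$

The optimal lower Lipschitz bound of $\Phi$ is
$$
\kappa_L=\inf_{x,y\in X,\ x\ne y}\frac{\|\Phi(y)-\Phi(x)\|}{\|y-x\|}.
$$
We call a coordinate $i$ *active* at $x$ if $\langle x,\phi_i\rangle\in D_i$, and write $I_\rho(x)$ for the set of active coordinates, as in [4, Section 2.2]. Let $A(x)$ be the optimal lower frame bound of $(\phi_i)_{i\in I_\rho(x)}$, and let $A_\rho=\min_{x\in X}A(x)$.

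> **Theorem 1 (Lower Lipschitz bounds).**
>
> *(i) Every ReLU layer satisfies*
> $$\tfrac1{\sqrt2}\sqrt{A_\rho}\le\kappa_L\le\sqrt{A_\rho}.$$
>
> *(ii) Every $\lambda$-saturated measurement operator satisfies*
> $$\min\left\{\tfrac1{\sqrt2}\sqrt{A_\rho},\ \lambda\right\}\le\kappa_L\le\sqrt{A_\rho}.$$

The main theorem of Freeman and Haider [4, Theorem 1] is this statement for injective $\Phi$, with $1/2$ in place of $1/\sqrt2$.

For ReLU layers, estimates of this kind go back to Bruna, Szlam and LeCun [3]. Puthawala et al. [6] followed the segment between two inputs through the regions on which $\Phi$ is linear, and obtained $\kappa_L\ge\sqrt{A_\rho/(2m)}$ for zero bias. Freeman and Haider removed the dependence on $m$ by using only the midpoint of that segment. They asked for the best constant in the range $[1/2,1/\sqrt2]$ [4, Problem 3.4], and Theorem 1 answers this question.

For saturation, Alharbi et al. [2] characterized injectivity and proved stability above the critical saturation level. The bound in [4] made this quantitative and included the critical level. Sharp estimates for random frames are given in [1].

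The proof in [4] treats the two activations separately. In each case it sorts the coordinates by their behavior at the two inputs, relates these classes to the active set of the midpoint, and estimates the classes one by one. We return to the full segment of [6], but record only *for how long each coordinate is active*. One identity then replaces the sorting and gives both the lower and the upper bounds. We keep from [4] the observation that a coordinate saturated with opposite signs at the two inputs already yields the bound $\lambda$. No result from these papers is assumed.

Section 2 states the identity, and Section 3.1 proves Theorem 1. Sections 3.2 and 3.3 concern sharpness and are not needed for that proof.

## 2. Non-linear measurements along a segment

### 2.1. Frames and active coordinates

By definition,
$$
A(z)=\min_{\|u\|=1}\sum_{i\in I_\rho(z)}\langle u,\phi_i\rangle^2,
$$
which is $0$ if the active vectors do not span $\mathbb R^n$. There are finitely many possible active sets, so the minimum defining $A_\rho$ is attained. Moreover,
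$$
\sum_{i\in I_\rho(z)}\langle h,\phi_i\rangle^2\ge A_\rho\|h\|^2\qquad\text{for all }z\in X,\ h\in\mathbb R^n. \tag{1}
$$

### 2.2. Activity times

Given $x,y\in X$, put $h=y-x$ and
$$
T_i=\{t\in[0,1]:\langle x+th,\phi_i\rangle\in D_i\}.
$$
The points $x+th$ lie in $X$ by convexity. Each $T_i$ is a closed interval, possibly empty, and we denote its length by $|T_i|$. Since $\rho_i$ is a primitive of the indicator function of $D_i$, the fundamental theorem of calculus gives
$$
\Phi_i(y)-\Phi_i(x)=|T_i|\,\langle h,\phi_i\rangle. \tag{2}
$$

## 3. Sharp lower Lipschitz bounds

### 3.1. Stability for both activations

Let $\ell$ be the common length of the intervals $D_i$. Thus $\ell=\infty$ for ReLU layers and $\ell=2\lambda$ for saturation.

**Theorem 3.1.** *For all $x,y\in X$,*
$$
\|\Phi(y)-\Phi(x)\|\ge\min\left\{\sqrt{A_\rho/2}\;\|y-x\|,\ \ell\right\}.
$$

*Proof.* If some non-empty $T_i$ contains neither $0$ nor $1$, then $\langle x,\phi_i\rangle$ and $\langle y,\phi_i\rangle$ lie on opposite sides of $D_i$. Hence $|\Phi_i(y)-\Phi_i(x)|=\ell$, and we are done.

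Otherwise, every non-empty $T_i$ has the form $[0,\theta]$ or $[1-\theta,1]$. The weight $w(t)=2\min\{t,1-t\}$ is symmetric about $1/2$ and at most $2t$, so
$$
\int_{T_i}w(t)\,dt\le\int_0^{|T_i|}2t\,dt=|T_i|^2. \tag{3}
$$
Using (2), (3), and finally (1) with $\int_0^1w=\frac12$, we get
$$
\|\Phi(y)-\Phi(x)\|^2
=\sum_{i\in I}|T_i|^2\langle h,\phi_i\rangle^2
\ge\int_0^1w(t)\sum_{i\in I_\rho(x+th)}\langle h,\phi_i\rangle^2\,dt
\ge\tfrac12A_\rho\|h\|^2. \qquad\square
$$

*Proof of Theorem 1.* The lower bounds follow from Theorem 3.1, because $\ell=\infty$ in (i) and $\ell=2\lambda\ge\lambda\|y-x\|$ in (ii).

For the upper bounds, choose $z\in X$ and a unit vector $u$ with $\sum_{i\in I_\rho(z)}\langle u,\phi_i\rangle^2=A_\rho$. As the $D_i$ are closed, the coordinates that are inactive at $z$ stay inactive on an open ball $U$ around $z$. The set $U\cap X$ has non-empty interior, so it contains points $x$ and $y=x+\varepsilon u$ with $\varepsilon>0$. For this pair, $T_i=\emptyset$ whenever $i\notin I_\rho(z)$. Since always $|T_i|\le1$, (2) gives $\|\Phi(y)-\Phi(x)\|^2\le\varepsilon^2A_\rho$. $\square$

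Injectivity was never used. In fact, the proof also recovers the injectivity criteria of [2, 5, 6] and the stability at the critical saturation level from [4].

**Corollary 3.2.** *In both settings, $\Phi$ is injective if and only if $A_\rho>0$, and in that case it is bi-Lipschitz.*

*Proof.* If $A_\rho=0$, the pair $x\neq y$ constructed above has $\Phi(x)=\Phi(y)$. If $A_\rho>0$, then $\kappa_L>0$ by Theorem 1, and $\Phi$ is Lipschitz by (2). $\square$

### 3.2. Sharpness for ReLU layers

**Corollary 3.3.** *In every dimension $n$, the largest $K$ such that $\kappa_L\ge K\sqrt{A_\rho}$ holds for all injective ReLU layers is $K=1/\sqrt2$.*

*Proof.* Theorem 1 gives $K\ge1/\sqrt2$. For the converse we use a special case of the example in [4, Proposition 3.3]. Take the frame $\pm e_1,\dots,\pm e_n$ with zero bias. Then $A_\rho=1$, and the inputs $e_1$ and $-e_1$ are at distance $2$ while their images are at distance $\sqrt2$. $\square$

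The activity times also show where the constant $1/2$ of [4] comes from. An interval $T_i$ that contains both $1/2$ and an endpoint of $[0,1]$ has $|T_i|^2\ge1/4$. The midpoint argument therefore amounts to using (3) with a point mass of size $1/4$ at $t=1/2$. The weight $w$ satisfies the same inequality and has twice the total mass.

### 3.3. Sharpness for saturated measurements

Freeman and Haider also asked for the best lower bound on $\kappa_L$ as a function of $A_\rho$ and $\lambda$ [4, Problem 3.7]. The proof of Theorem 3.1 stops as soon as one coordinate crosses all of $[-\lambda,\lambda]$. If we keep these coordinates in the integral instead, we obtain the correct order.

**Theorem 3.4.** *Every $\lambda$-saturated measurement operator satisfies*
$$
\kappa_L^2\ge\tfrac12\min\left\{A_\rho,\ \lambda\sqrt{A_\rho}\right\}.
$$

*Proof.* Fix $x,y\in X$. Put $c_i=|\langle h,\phi_i\rangle|$ and $g(c)=\min\{c^2,2\lambda c\}$. We claim that
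$$
|T_i|^2c_i^2\ge g(c_i)\int_{T_i}w(t)\,dt\qquad\text{for all }i\in I.
$$
If $T_i$ is empty or contains $0$ or $1$, this follows from (3). Otherwise $|T_i|c_i=2\lambda$, so the left side equals $2\lambda c_i|T_i|$, and the claim follows from $w\le1$.

Now let $J\subseteq I$ and $s=(\sum_{i\in J}c_i^2)^{1/2}$. Then $\sum_{i\in J}g(c_i)\ge g(s)$. This is trivial for $s=0$, and for $s>0$ it follows by summing $g(c_i)\ge c_i^2\min\{1,2\lambda/s\}$ over $i\in J$. As $g$ is increasing, (1) and (2) give
$$
\|\Phi(y)-\Phi(x)\|^2\ge\int_0^1w(t)\sum_{i\in I_\rho(x+th)}g(c_i)\,dt\ge\tfrac12\,g\!\left(\sqrt{A_\rho}\,\|h\|\right).
$$
The result follows because $2\|h\|\ge\|h\|^2$. $\square$

**Proposition 3.5.** *For all $A,\lambda>0$ there is a frame for $\mathbb R^3$ whose $\lambda$-saturated measurement operator satisfies $A_\rho=A$ and*
$$\kappa_L^2\le17\min\{A,\lambda\sqrt A\}.$$

*Proof.* By scaling the frame and $\lambda$ together, we may assume $\lambda=1$. For $A\le1$, take $\sqrt A\,e_1,\sqrt A\,e_2,\sqrt A\,e_3$. For $A>1$, put $k=\lceil\sqrt{2A}\,\rceil$ and begin with the following vectors in $\mathbb R^2$:

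- the vectors $(k,j)$ for the integers $-k\le j\le k$;
- $k^2$ copies of each of $(1,2)$ and $(-1,2)$;
- $5k^2$ copies of $(0,1)$.

Let $z$ be in the unit disk. The copies of $(0,1)$ are active at $z$. If $|z_1|<|z_2|$, then $(k,j)$ is active for an integer $j$ nearest to $-kz_1/z_2$. If $|z_1|\ge|z_2|$, then one of $(\pm1,2)$ is active, because $\big|2|z_2|-|z_1|\big|\le|z_1|\le1$. In either case there is a number $b$ with $|b|\le2k$ such that, for all $v\in\mathbb R^2$,
$$
\sum_{i\in I_\rho(z)}\langle v,\phi_i\rangle^2\ge(kv_1+bv_2)^2+5k^2v_2^2\ge\tfrac12k^2v_1^2+k^2v_2^2\ge A\|v\|^2.
$$
The middle step uses $(p+q)^2\ge\frac12p^2-q^2$.

Place these vectors in $\mathbb R^2\times\{0\}$ and add $\lceil A\rceil$ copies of $\sqrt{A/\lceil A\rceil}\,e_3$. The added vectors are always active, so the resulting frame has $A_\rho=A$.

Take $x=(-\frac35,\frac45,0)$ and $y=(\frac35,\frac45,0)$. Their coefficients against $(\pm1,2,0)$ are all at least $1$, and they have equal second and third entries. Hence $\Phi(x)$ and $\Phi(y)$ can differ only in the $2k+1$ coordinates belonging to the vectors $(k,j,0)$, and by at most $2$ in each. Since $2k+1\le2\sqrt{2A}+3\le6\sqrt A$, we conclude that
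$$
\kappa_L^2\le\frac{4(2k+1)}{(6/5)^2}\le17\sqrt A. \qquad\square
$$

Let $f(A,\lambda)$ be the infimum of $\kappa_L$ over all frames, in all dimensions, with $A_\rho=A$ at saturation level $\lambda$. Theorem 3.4 and Proposition 3.5 show that
$$
\tfrac1{\sqrt2}\min\{A^{1/2},\lambda^{1/2}A^{1/4}\}\le f(A,\lambda)\le\sqrt{17}\,\min\{A^{1/2},\lambda^{1/2}A^{1/4}\}.
$$
This answers [4, Problem 3.7] up to an absolute factor. We do not determine the exact value of $f$.

## References

[1] P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor. On sharp stable recovery from clipped and folded measurements. arXiv:2506.20054, 2025.

[2] W. Alharbi, D. Freeman, D. Ghoreishi, B. Johnson, and N. L. Randrianarivony. Declipping and the recovery of vectors from saturated measurements. arXiv:2402.03237, 2024.

[3] J. Bruna, A. Szlam, and Y. LeCun. Signal recovery from pooling representations. In *International Conference on Machine Learning*, 2014. arXiv:1311.4025.

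[4] D. Freeman and D. Haider. Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval. arXiv:2502.09898, 2025.

[5] D. Haider, M. Ehler, and P. Balazs. Injectivity of ReLU-layers: tools from frame theory. arXiv:2406.15856, 2024.

[6] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop. Globally injective ReLU networks. *Journal of Machine Learning Research*, 23, 2022. arXiv:2006.08464.
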